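# Demand Sparsifiers for Capacitated Stochastic Inventory Control Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many demand scenarios per period are needed to represent a $T$-period capacitated stochastic inventory control problem within relative error $\epsilon$. Existing relative guarantees use a number polynomial in $T$. We show that the empirical distribution of $N$ samples can be replaced by $O(\epsilon^{-1}\log^2(\kappa TN/\epsilon))$ weighted points, where $\kappa$ is the largest ratio between two unit costs. The replacement is deterministic and treats each period separately. It preserves the expected cost of every modified base stock policy within a factor $1+\epsilon$, for all capacities simultaneously. For replacements of this kind, we prove that the order $\epsilon^{-1}\log^2T$ is optimal up to a factor $O(\log^2(\epsilon^{-1}\log T))$.

For arbitrary demands with finite means, $O(\epsilon^{-1}\log^2(\kappa T/\epsilon))$ points suffice to obtain a $(1+\epsilon)$-optimal policy, whereas $\Omega(T)$ points are necessary if they carry equal weights. We also obtain an approximation scheme for the Sample Average Approximation problem whose operation count grows as $T^{3/2}$, up to logarithmic factors. The main tool is a comparison theorem for random walks whose error does not accumulate with the number of steps.

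## 1 Introduction

In the capacitated stochastic inventory control problem, a firm replenishes one commodity over $T$ periods. Each order is limited by a capacity, and the demands are independent. Leftover stock and unmet demand are both carried forward at a linear cost, and the firm minimizes its expected total cost.

To solve such a model, one first replaces each demand distribution by finitely many scenarios. The *Sample Average Approximation (SAA) method* uses random samples as the scenarios. Cheung and Simchi-Levi [CS19] prove that about $\kappa^2T^6/\epsilon^2$ samples per period give a $(1+\epsilon)$-optimal policy. They then make the resulting dynamic program tractable by sparsifying its cost-to-go functions. That sparsification depends on the capacities and on all later periods, and every sample stays in the model.

In this paper, we ask whether the *demand distributions themselves* can be sparsified. Can the data of one period be reduced to a short list of weighted scenarios, before the capacities or the other periods are known, without changing the cost of any base stock policy by more than a factor $1+\epsilon$?

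One might expect the list to grow polynomially with $T$. Rounding errors are made in every period, and they all reduce variability. Tight capacities can make a single error persist to the end of the horizon. Moreover, the cost of a policy can be tiny compared with the range of the demands. Nevertheless, the answer is essentially $\epsilon^{-1}\log^2T$. This concerns the size of the model, and does not reduce the number of samples that must be drawn.

### 1.1 Literature Review

The closest work is [CS19], together with its uncapacitated predecessor by Levi et al. [LRS07]. Both give relative guarantees with polynomially many samples per period. For uncapacitated models with bounded demand, Xie et al. [XMX24] show that $O(1/\epsilon^2)$ samples per period preserve the costs of all base stock policies, and Qin et al. [QSZ26] give matching lower bounds for learning. The error there is additive, of order $\epsilon T$ times the demand range, so it does not yield a relative guarantee.

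Halman et al. [HKM+09, HKL+14] and Halman and Nannicini [HN19] give approximation schemes for much broader classes of dynamic programs. They allow an error of about $\epsilon/T$ in each period and keep about $T/\epsilon$ points of each approximated function. Their running time bounds are therefore at least quadratic in $T$. Bounds for scenario trees [PP12] and quantized random walks [PW09] are additive and aggregate the errors of the individual stages. Mean-preserving rounding avoids such accumulation in stochastic knapsack problems [BGK11, LY13], where one capacity fixes the scale and may be slightly relaxed.

Our scenarios are conditional means over quantile intervals. This is the classical *bracket mean* method (see [MR83]), which Rossi et al. [RTPH14] apply to inventory loss functions. Brackets that shrink towards the tails are used in the t-digest [DE19]. What is new here is a rule for refining the brackets, the multi-period relative guarantee, and the nearly matching lower bound.

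### 1.2 Our Approach

The backlog at the end of period $t$ is a monotone function of the backward partial sums $D_r+\cdots+D_t$, $r\le t$. We couple the rounded demands with a slightly inflated copy of the true demands, so that all these partial sums are dominated up to a negligible slack. We then undo the inflation by a change of measure.

A fixed inflation in every period would make the change of measure too expensive. We therefore keep track of the *surplus* of the inflated path over the rounded path, and inflate in inverse proportion to it, as in the drift of a Bessel process. The surplus never reaches zero, and the growth of its logarithm pays for the change of measure. This growth is only logarithmic in total, however many periods there are.

The combination of monotonicity with a statistically close shifted distribution is inspired by the auction analysis of Guo et al. [GHZ19]. The second-order accounting of likelihood ratios is familiar from differential privacy [DRV10]. To discard the extreme tails, we use the first order argument of [CS19].

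In §2 we state the model and the results. In §3 we describe and analyze the sparsifier. The approximation scheme is in §4, the lower bounds are explained in §5, and §6 concludes. The longer proofs are in the appendices.

## 2 Problem Model and Our Contributions

### 2.1 The Capacitated Inventory Control Model

An instance consists of a starting inventory $x_1$, capacities $B_t\in[0,\infty]$, unit holding and backlog costs $h_t,b_t$, and independent demands $D=(D_1,\dots,D_T)$ with finite means. We scale the costs so that $h_t,b_t\in[1,\kappa]$. In period $t$, the firm chooses $y_t\in[x_t,x_t+B_t]$, moves to $x_{t+1}=y_t-D_t$, and pays $h_tx_{t+1}^++b_tx_{t+1}^-$.

### 2.2 Modified Base Stock Policies

The modified base stock policy $R\in\mathbb R^T$ chooses
$$y_t=\pi_t(x_t)=\min\{\max\{x_t,R_t\},\,x_t+B_t\}.$$
The map $\pi_t$ is nondecreasing and 1-Lipschitz. We write $\mathrm{Cost}(R;D)$ for the expected total cost, and $\mathrm{OPT}(D)$ for the minimum over all policies.

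Let $C_t(y)=\mathbb E[h_t(y-D_t)^++b_t(D_t-y)^+]$. The Bellman equations are $V_{T+1}=0$ and
$$U_t(y)=C_t(y)+\mathbb EV_{t+1}(y-D_t),\qquad V_t(x)=\min_{x\le y\le x+B_t}U_t(y).$$
These functions are convex, and the smallest minimizers of $U_1,\dots,U_T$ form an optimal modified base stock policy (see [CS19, §2.2]). We denote it by $R^*(D)$.

### 2.3 Main Results

Let $0<\epsilon\le1$. The algorithm *Bracket* of §3.1 maps the distribution of $D_t$ to a finitely supported distribution $D_t^\flat$. Its only other inputs are two integers, determined by $\epsilon,\kappa,T$ and, in the first theorem, $N$.

**Theorem 2.1.** *Suppose that each $D_t$ is the empirical distribution of at most $N$ samples. Then Bracket returns distributions $D_t^\flat$ with $O(\epsilon^{-1}\log^2(2\kappa TN/\epsilon))$ atoms each, such that*
$$(1+\epsilon)^{-1}\,\mathrm{Cost}(R;D)\le \mathrm{Cost}(R;D^\flat)\le(1+\epsilon)\,\mathrm{Cost}(R;D)$$
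*for all $R$, all capacities, all starting inventories, and all unit costs in $[1,\kappa]$.*

If the goal is only to find a good policy, the dependence on $N$ disappears.

**Theorem 2.2.** *For arbitrary demands with finite means, Bracket returns distributions $D^\flat_t$ with $O(\epsilon^{-1}\log^2(2\kappa T/\epsilon))$ atoms each, such that*
$$\mathrm{Cost}(R^*(D^\flat);D)\le(1+\epsilon)\,\mathrm{OPT}(D)$$
*for all capacities, all starting inventories, and all unit costs in $[1,\kappa]$.*

Sparse demands lead to a faster algorithm for the SAA problem.

**Corollary 2.3.** *In the setting of Theorem 2.1, suppose that the samples are integers in $[0,d]$, that $|x_1|\le d$, and that some $D_t$ is not constant. A $(1+\epsilon)$-optimal modified base stock policy can be computed deterministically with $O(TN\log N)+\tilde O((T/\epsilon)^{3/2})$ arithmetic operations. Here $\tilde O$ hides powers of $\log(\kappa TNd/\epsilon)$.*

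Next, we show that both the factor $1/\epsilon$ and the squared logarithm are essentially necessary. Say that a nonnegative random variable $X'$ *stands in for* $X$ if the following holds. Take any $T$-period instance with $x_1=0$ and $h_t=b_t=1$ in which each demand is either zero or a copy of $X$. Then replacing the copies of $X$ by independent copies of $X'$ changes the cost of every modified base stock policy by a factor of at most $1+\epsilon$, in either direction.

**Theorem 2.4.** *Let $\epsilon\le2^{-11}$, let $H\ge16$ be an integer, and let $T\ge(H/\epsilon)^{4H}$. There is an empirical distribution $X$ of at most $T$ nonnegative samples such that every $X'$ that stands in for $X$ has at least $2^{-19}H^2/\epsilon$ points in its support.*

Take $H=\lfloor\log T/(4\log(\epsilon^{-1}\log T))\rfloor$. Whenever this is at least 16, the number of scenarios required for $\kappa=1$ and $N\le T$ lies between
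$$\Omega\left(\frac{\log^2T}{\epsilon\,\log^2(\epsilon^{-1}\log T)}\right)\qquad\text{and}\qquad O\left(\frac{\log^2T}{\epsilon}\right).$$

Finally, even the weaker guarantee of Theorem 2.2 requires growth in $T$. With equal weights the growth is linear, however the points are chosen.

**Proposition 2.5.** *Let $\epsilon\le1/100$ and $T\ge\epsilon^{-2}$, and let $\mathbb P[X>x]=x^{-2}$ for $x\ge1$. Consider the instances with $x_1=0$, $h_t=b_t=1$, $D_1=X$, and deterministic later demands. Let $X'\ge0$ be finitely supported, and suppose that in all these instances the policy $R^*$ computed with $X'$ in place of $X$ is $(1+\epsilon)$-optimal. Then $X'$ has $\Omega(\epsilon^{-1/2}\log T)$ atoms. If $X'$ is uniform on a multiset of $n$ points, then $n=\Omega(T)$.*

## 3 A Coupling Analysis of Bracket Means

### 3.1 The Algorithm *Bracket*

Fix one period and drop its index. Let $q(u)=\inf\{x:\mathbb P[D\le x]\ge u\}$ be the quantile function, so that $D$ has the law of $q(G)$ for $G$ uniform on $(0,1)$. For an interval $I=(a,b]$, write $\mathrm{lo}(I)=q(a)$ and $\mathrm{hi}(I)=q(b)$. The *spread* of $I$ is $\mathrm{hi}(I)-\mathrm{lo}(I)$.

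The parameters are an integer $J\ge2$ and a power of two $k$. Put $\tau=2^{-J-1}$. We divide $(0,1)$ into the *tails* $(0,\tau]$ and $(1-\tau,1)$ and the *shells*
$$S_j=(2^{-j-1},2^{-j}]\cup(1-2^{-j},1-2^{-j-1}],\qquad j=1,\dots,J.$$
For $0\le i\le\log_2k$, let
$$w_{ji}=2^{-j-1}4^{-i}/k,\qquad n_i=2^{-i}k.$$

**Algorithm** $Bracket(J,k)$

1. Cut each shell $S_j$ into $2k$ intervals of length $w_{j0}$. These have *type* $(j,0)$.
2. For each $j$, and for $i=0,\dots,\log_2k$ in turn, *mark* the $n_i$ intervals of type $(j,i)$ with the largest spreads, breaking ties by position. If $i<\log_2k$, cut each marked interval into four equal intervals of type $(j,i+1)$.
3. Call the uncut intervals *brackets*. Let $\bar q$ equal the average of $q$ on each bracket, and let $\bar q=q$ on the tails.
4. Obtain $q^\flat$ from $\bar q$ by also averaging over each tail. Return the law of $D^\flat=q^\flat(G)$.

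Each shell contains $2k+3(2k-2)=8k-6$ brackets, so $D^\flat$ has at most $8kJ$ atoms. Most of the analysis concerns the intermediate variable $\bar D=\bar q(G)$.

Let $\lambda_{ji}$ be the smallest spread of a marked interval of type $(j,i)$. We use the following three properties.

- **(P1)** The functions $q$ and $\bar q$ are nondecreasing, agree on the tails, and have the same average on each bracket.
- **(P2)** For every interval $I$ created by the algorithm, both functions are at most $\mathrm{lo}(I)$ to the left of $I$, lie in $[\mathrm{lo}(I),\mathrm{hi}(I)]$ on $I$, and are at least $\mathrm{hi}(I)$ to the right of $I$.
- **(P3)** Every bracket of type $(j,i)$ has spread at most $\lambda_{ji}$, and the $n_i$ marked intervals of that type have spread at least $\lambda_{ji}$.

For (P3) at the last level, note that only one interval is marked there.

Let $m=q(1/2)$ and $\Lambda=q(1-\tau)-q(\tau)$. Since $1/2$ is a bracket endpoint, $m$ is a median of both $D$ and $\bar D$, and
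$$\mathbb E|\bar D-m|=\mathbb E|D-m|\ge\tau\Lambda. \tag{3.1}$$

### 3.2 A Comparison Theorem for Random Walks

The following lemma is one step of the coupling. In it, $K$ is the current surplus, $Z$ is its relative change, and $\tilde G$ is the inflated quantile level.

**Lemma 3.1.** *Let $k\ge600$ and $K>0$, and let $(f,g)$ be either $(q,\bar q)$ or $(\bar q,q)$. There are a number $v\ge0$, a function $\phi$, and jointly distributed random variables $G,\tilde G,Z$ such that $G$ is uniform on $(0,1)$, $\tilde G$ has density $1+\phi$ on $(0,1)$, and*

*(i) $Z\ge-1/8$ and $KZ\le\min\{g(\tilde G)-f(G),\,2\Lambda\}$;*

*(ii) $\mathbb E[(1+Z)^{-1}]\le1-v/64$;*

*(iii) $|\phi|\le12/k$ and $\int_0^1\phi^2\le900\,v/k^2$.*

The same number $v$ appears in (ii) and (iii). Thus the change of measure is costly only in steps that tend to increase the surplus. The refinement in step 2 of the algorithm is what gives the factor $k^{-2}$: by (P3), a bracket with a large spread comes with many other intervals of large spread, and moving across any of them adds to the surplus. The proof is in Appendix A.

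**Definition 3.2.** A function $F:\mathbb R^t\to[0,\infty)$ is *path-monotone* if, for all $d,d'\in\mathbb R^t$,
$$F(d)-F(d')\le\max_{1\le r\le t+1}\ \sum_{s=r}^t(d_s-d'_s),$$
where the empty sum is zero.

**Theorem 3.3.** *Let $0<\alpha\le1$ and $k\ge3000J/\alpha$. Let $D_1,\dots,D_t$ be independent and integrable, and put $\sigma=\sum_s\mathbb E|D_s-m_s|$. If $F$ or $d\mapsto F(-d)$ is path-monotone, then*
$$\mathbb EF(\bar D)\le(e^\alpha+\tau)\,\mathbb EF(D)+4\tau\sigma.$$
*The same inequality holds with $D$ and $\bar D$ interchanged.*

The condition on $k$ does not involve $t$. The proof, in Appendix B, applies Lemma 3.1 from period $t$ down to period 1.

### 3.3 From the Comparison Theorem to Inventory Costs

**Lemma 3.4.** *Under the condition on $k$ in Theorem 3.3, for every $R$, each of $\mathrm{Cost}(R;D)$ and $\mathrm{Cost}(R;\bar D)$ is at most $e^\alpha+9\kappa T\tau$ times the other.*

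*Proof.* Run $R$ on two demand sequences $d,d'$, and let $e_s=x_s(d')-x_s(d)$. Since $\pi_s$ is nondecreasing and 1-Lipschitz, $e_{s+1}\le e_s^++d_s-d_s'$. As $e_1=0$, induction gives
$$e_{t+1}^+\le\max_{1\le r\le t+1}\sum_{s=r}^t(d_s-d'_s).$$
Hence $d\mapsto x_{t+1}(d)^-$ and $d\mapsto x_{t+1}(-d)^+$ are path-monotone.

Apply Theorem 3.3 to the $2T$ terms of the cost. Each of the two costs is then at most $e^\alpha+\tau$ times the other, plus $8\kappa T\tau\sigma$, where $\sigma=\sum_{t\le T}\mathbb E|D_t-m_t|$. Both costs are at least $\sigma$, by (3.1), because $y_t$ is independent of the demand in period $t$ and a median minimizes mean absolute deviation. ∎

It remains to remove the tails.

**Lemma 3.5.** *If $\eta=2\kappa T^2\tau<1$, then $\mathrm{Cost}(R^*(D^\flat);\bar D)\le\left(\frac{1+\eta}{1-\eta}\right)^T\mathrm{OPT}(\bar D)$.*

This is a deterministic form of the first order analysis in [CS19, §3], and we include a proof in Appendix C. Its polynomial loss in $T$ is harmless, because $\tau$ enters the number of atoms only through its logarithm.

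*Proof of Theorems 2.1 and 2.2.* Set $J=\lceil\log_2(100\kappa T^3N/\epsilon)\rceil$, with $N=1$ for Theorem 2.2. Set $\alpha=\epsilon/5$, and let $k$ be the least power of two that is at least $3000J/\alpha$. The number of atoms is at most $8kJ=O(J^2/\epsilon)$. The factor in Lemma 3.4 is at most $e^{0.29\epsilon}$, and the factor in Lemma 3.5 is at most $e^{0.06\epsilon}$.

In Theorem 2.1 we have $\tau\le1/N$, so each quantile function is constant on each tail. Thus $D^\flat=\bar D$, and Lemma 3.4 gives the result.

For Theorem 2.2, apply Lemma 3.4 to $R^*(D^\flat)$, then Lemma 3.5, and then Lemma 3.4 to $R^*(D)$:
$$\mathrm{Cost}(R^*(D^\flat);D)\le e^{0.35\epsilon}\,\mathrm{OPT}(\bar D)\le e^{0.64\epsilon}\,\mathrm{OPT}(D)\le(1+\epsilon)\,\mathrm{OPT}(D).\qquad∎$$

## 4 A Faster Approximation Scheme via Demand Sparsification

One step of the dynamic program takes time roughly equal to the number of demand atoms times the number of breakpoints of the cost-to-go function. A convex function can be interpolated to accuracy $\eta$ with about $\eta^{-1/2}$ breakpoints [Rot92]. Taking $\eta$ of order $\epsilon/T$ leaves $\tilde O(\sqrt{T/\epsilon})$ breakpoints.

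Rounding the demands to the same accuracy in each period would leave a comparable number of atoms, and the total work would still be quadratic in $T$. Theorem 2.1 reduces the number of atoms to $\tilde O(1/\epsilon)$, which gives Corollary 2.3. The details are in Appendix D.

## 5 Insights for the Lower Bounds

The two logarithms in Theorem 2.4 have different sources. First, a long stretch without capacity magnifies events of probability as small as a power of $1/T$. Hence about $\log T$ different ranges of tail probability matter.

Second, capacities and base stocks can implement a threshold test on a sum of demands and remember whether the test failed. We build an instance whose cost is essentially the probability of passing one test for each range. Relative errors in the individual tests then compound. Consequently, most ranges must be resolved to accuracy about $\epsilon/\log T$, which takes about $\epsilon^{-1}\log T$ atoms in each. Appendix E makes this argument precise.

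Proposition 2.5 uses only the first effect. Varying the length of a supply outage turns period 1 into a newsvendor problem with any integer backlog cost from 2 to $T$. The proof is in Appendix F.

## 6 Conclusion

About $\epsilon^{-1}\log^2T$ weighted scenarios per period represent a capacitated inventory model for all capacities and all modified base stock policies. No deterministic rule that sees one distribution at a time can do substantially better. We have not optimized the constants.

Two questions remain open. Theorem 2.4 uses the same replacement for every copy of a distribution, so it does not exclude savings from randomized or jointly chosen replacements. Also, when only a near-optimal policy is required, our bounds leave a gap between $\epsilon^{-1/2}\log T$ and $\epsilon^{-1}\log^2T$.

## A Proof of Lemma 3.1

Define
$$\theta_{ji}=\min\{1,\,8\lambda_{ji}/K\},\qquad v_j=\max_i\theta_{ji}^2n_iw_{ji},\qquad v=\sum_jv_j,$$
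and let $i(j)$ be the least index attaining $v_j$. Let $G$ and $W$ be independent and uniform on $(0,1)$. Call the type $(j,i)$ *active* if $W\le\theta_{ji}$ and $G$ is within distance $w_{j0}$ of $S_j$. Put
$$G^\sharp=G+\max\big(\{0\}\cup\{2w_{ji}:(j,i)\text{ is active}\}\big).$$
Note that $G^\sharp<1$.

**Step 1: construction of $\tilde G$ and proof of (iii).** Let $\chi$ be the piecewise linear function through $(1/8,0)$, $(1/4,1)$, $(2,1)$, $(4,0)$ that vanishes outside $[1/8,4]$. Write $\mu(u)=\min\{u,1-u\}$, and define
$$a_j=2\sum_i\theta_{ji}w_{ji},\qquad \psi(u)=\sum_ja_j\,\chi(2^j\mu(u)),\qquad\phi=-\psi'.$$

If $G\le u<G^\sharp$, then some active type $(j,i)$ satisfies $u-2w_{ji}<G\le u$. In that case $u$ is within $3w_{j0}$ of $S_j$, so $\chi(2^j\mu(u))=1$. A union bound gives
$$\mathbb P[G^\sharp\le u]=u-\mathbb P[G\le u<G^\sharp]\ge u-\psi(u). \tag{A.1}$$

From $\theta_{ji}\le1$ we get $2^ja_j\le4/(3k)$. We also have
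$$\theta_{ji}w_{ji}\le\sqrt{v_jw_{ji}/n_i}=\sqrt{v_j}\,2^{-(j+1)/2}\,2^{-i/2}/k,$$
and summing over $i$ gives $2^ja_j^2\le24v_j/k^2$.

For almost every $u$, at most one $j$ has $\chi'(2^j\mu(u))=8$, at most one has $\chi'(2^j\mu(u))=-1/2$, and the other derivatives vanish. Since $\int(\chi')^2=17/2$, it follows that
$$|\phi|\le\frac{17}2\cdot\frac4{3k}\le\frac{12}k,\qquad\int_0^1\phi^2\le2\sum_ja_j^2\cdot2\cdot2^j\cdot\frac{17}2\le\frac{816\,v}{k^2}.$$

The function $\psi$ vanishes near 0 and 1. Hence $\Psi(u)=u-\psi(u)$ is a strictly increasing distribution function on $(0,1)$ with density $1+\phi$. The variable $G^\sharp$ has no atoms, because $G^\sharp-G$ takes finitely many values. Let $\Psi^\sharp$ be its distribution function, and set $\tilde G=\Psi^{-1}(\Psi^\sharp(G^\sharp))$. Then $\tilde G$ has density $1+\phi$, and (A.1) gives $\tilde G\ge G^\sharp\ge G$.

**Step 2: construction of $Z$.** If $G$ lies in a bracket $I$ of type $(j,i)$ with $\theta_{ji}<1$, set
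$$\zeta=\frac{g(G)-f(G)}K,\qquad\Gamma_1=\mathbf 1[W\le\theta_{ji}]\,\frac{\mathrm{hi}(I)-g(G)}K.$$
Otherwise set $\zeta=\Gamma_1=0$.

Let $P_j$ be the union of the translates $I-w_{j,i(j)}$ over the marked intervals $I$ of type $(j,i(j))$. Define
$$\Gamma_2=\max_j\ \frac{\theta_{j,i(j)}}8\,\mathbf 1[G\in P_j,\ W\le\theta_{j,i(j)}],\qquad Z=\zeta+\max\{\Gamma_1,\Gamma_2\}.$$
By (P2) and (P3), each of $|\zeta|,\Gamma_1,\Gamma_2$ lies between 0 and $\min\{1/8,\Lambda/K\}$. Therefore $Z\ge-1/8$ and $KZ\le2\Lambda$.

**Step 3: the rest of (i).** Let $c=f(G)+K\zeta$. We must show that $g(\tilde G)\ge c+K\max\{\Gamma_1,\Gamma_2\}$. Observe that if the type of the bracket containing $G$ is active, then $\tilde G$ lies to the right of that bracket.

- We always have $g(\tilde G)\ge c$. Indeed, if $G$ is in a bracket $I$ with $\theta_{ji}=1$, then its type is active and $g(\tilde G)\ge\mathrm{hi}(I)\ge f(G)=c$. In every other case, including the tails, $c=g(G)\le g(\tilde G)$.
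- If $\Gamma_1>0$, then the type of the bracket $I$ containing $G$ is active, so $g(\tilde G)\ge\mathrm{hi}(I)=c+K\Gamma_1$.
- If $\Gamma_2>0$, let $j$ attain the maximum and put $i=i(j)$. Then $G\in I-w_{ji}$ for a marked interval $I$, and $(j,i)$ is active. So $G$ lies to the left of $I$ and $\tilde G$ lies to its right. Since $c\in\{f(G),g(G)\}$, (P2) and (P3) give $g(\tilde G)-c\ge\lambda_{ji}\ge K\Gamma_2$.

**Step 4: proof of (ii).** By (P1), $\mathbb E\zeta=0$. Let $I$ be a bracket of type $(j,i)$ with $\theta_{ji}<1$, and let $\mathbb E_I$ denote expectation given $G\in I$. Then
$$\mathbb E_I\zeta^2=\frac{\mathrm{Var}_I\,q(G)}{K^2}\le\frac{\mathbb E_I(\mathrm{hi}(I)-q(G))^2}{K^2}\le\frac{\lambda_{ji}\,\mathbb E_I(\mathrm{hi}(I)-g(G))}{K^2}=\frac{\mathbb E_I\Gamma_1}8.$$
Thus $\mathbb E\zeta^2\le\mathbb E\Gamma_1/8$.

The set $P_j$ has measure $n_{i(j)}w_{j,i(j)}$. It is contained in the set obtained by extending each half of $S_j$ to the left by $w_{j0}$. Hence every point belongs to at most two of the sets $P_j$, and $\mathbb E\Gamma_2\ge v/16$.

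Finally, since $1+\zeta\ge1/2$ and $(1+\zeta)(1+Z)\le2$,
$$\frac1{1+Z}=1-\zeta+\frac{\zeta^2}{1+\zeta}-\frac{\max\{\Gamma_1,\Gamma_2\}}{(1+\zeta)(1+Z)}\le1-\zeta+2\zeta^2-\frac{\Gamma_1+\Gamma_2}4.$$
Taking expectations gives (ii). ∎

## B Proof of Theorem 3.3

Suppose first that $F$ is path-monotone. We may assume $\sigma>0$, since otherwise all demands are constant. Let $(f_s,g_s)=(\bar q_s,q_s)$ for all $s$, or $(f_s,g_s)=(q_s,\bar q_s)$ for all $s$. For $u\in(0,1)^t$, write $f(u)=(f_s(u_s))_s$, and define $g(u)$ similarly.

**The coupling.** Set $K_{t+1}=\tau\sigma$. For $s=t,\dots,1$, apply Lemma 3.1 to $(f_s,g_s)$ with $K=K_{s+1}$ and fresh randomness. This produces $v_s,\phi_s,G_s,\tilde G_s,Z_s$, and we set $K_s=K_{s+1}(1+Z_s)>0$. The construction in Appendix A is measurable in $K$. Each $G_s$ is uniform given the previous draws, so $G=(G_1,\dots,G_t)$ is uniform on $(0,1)^t$.

By (i), for every $r$,
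$$\sum_{s=r}^t\big(f_s(G_s)-g_s(\tilde G_s)\big)\le K_{t+1}-K_r\le\tau\sigma.$$
Therefore
$$F(f(G))\le F(g(\tilde G))+\tau\sigma. \tag{B.1}$$
By (i) and (3.1), $K_1\le\tau\sigma+2\sigma/\tau$, so
$$K_1/K_{t+1}\le3/\tau^2. \tag{B.2}$$

**The change of measure.** Let $L=\prod_s(1+\phi_s(\tilde G_s))$. Given the previous draws, $\tilde G_s$ has density $1+\phi_s$. Integrating out $s=1,2,\dots,t$ in this order gives $\mathbb E[L^{-1}F(g(\tilde G))]=\mathbb EF(g(G))$. Together with (B.1) and $F\ge0$, this yields
$$\mathbb E\big[F(f(G))\,\mathbf 1[L\le e^\alpha]\big]\le e^\alpha\,\mathbb EF(g(G))+\tau\sigma. \tag{B.3}$$

**The event $L>e^\alpha$.** Put $\beta=k/600$, so that $\beta+1\le k/300$. Define
$$Y_s=\left(\frac{(1+\phi_s(\tilde G_s))^\beta}{1+Z_s}\right)^{1/2},\qquad Y=\prod_sY_s=\left(\frac{L^\beta K_{t+1}}{K_1}\right)^{1/2}.$$
By (i) and (iii), $Y_s\le2$. Using $\int\phi_s=0$ and $1+x\le e^x\le1+x+x^2$ for $|x|\le1$, we obtain from (iii) that
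$$\int_0^1(1+\phi_s)^{\beta+1}\le1+(\beta+1)^2\int_0^1\phi_s^2\le1+\frac{v_s}{100}.$$
By the Cauchy–Schwarz inequality and (ii),
$$\mathbb E[Y_s\mid\text{previous draws}]^2\le(1+v_s/100)(1-v_s/64)\le1.$$

Hence $\mathbb EY\le1$. Moreover,
$$\mathbb E\big[Y\,|f_s(G_s)-m_s|\big]\le2\,\mathbb E|D_s-m_s|.$$
To see this, integrate out the factors drawn after step $s$, bound $Y_s$ by 2, and use (3.1) and the independence of $G_s$ from the factors drawn before it.

On the event $L>e^\alpha$, (B.2) and $\alpha\beta\ge5J$ give $Y\ge e^{5J/2}\tau/\sqrt3$. This is at least $1/\tau$, because $e^{5J/2}\ge\sqrt3\cdot4^{J+1}$ for $J\ge2$. So $\mathbf 1[L>e^\alpha]\le\tau Y$.

A path-monotone function is 1-Lipschitz in the $\ell_1$ norm. With $m=(m_1,\dots,m_t)$, we conclude that
$$\mathbb E\big[F(f(G))\,\mathbf 1[L>e^\alpha]\big]\le\tau\big(F(m)+2\sigma\big)\le\tau\big(\mathbb EF(g(G))+3\sigma\big).$$
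Adding (B.3) proves the theorem for path-monotone $F$.

If instead $d\mapsto F(-d)$ is path-monotone, replace $q(u)$ and $\bar q(u)$ by $-q(1-u)$ and $-\bar q(1-u)$. Replace each interval by its mirror image, and $(\mathrm{lo},\mathrm{hi},m)$ by $(-\mathrm{hi},-\mathrm{lo},-m)$. Up to finitely many endpoints, this preserves the shells, properties (P1)–(P3), and (3.1). The same proof therefore applies. ∎

## C Proof of Lemma 3.5

Let $U_t,V_t$ refer to $\bar D$, and let $U_t^\flat,V_t^\flat$ refer to $D^\flat$. Primes denote right derivatives. We have
$$U_t'(y)=\mathbb EQ_t(y-\bar D_t),\qquad Q_t(x)=-b_t+(h_t+b_t)\mathbf 1[x\ge0]+V'_{t+1}(x),$$
$$V'_t(x)=\mathrm{median}\{U_t'(x),\,0,\,U_t'(x+B_t)\},$$
where the last entry is $+\infty$ if $B_t=\infty$. The same formulas hold for $D^\flat$.

The function $Q_t$ is nondecreasing with values in $[-\kappa T,\kappa T]$. The distribution functions of $\bar D_t$ and $D_t^\flat$ differ by at most $\tau$, since only one tail contributes on each side of $m_t$. So replacing $\bar D_t$ by $D_t^\flat$ changes $\mathbb EQ_t(y-\bar D_t)$ by at most $2\kappa T\tau$. The median is 1-Lipschitz in the maximum norm. Backward induction therefore gives $\|U_t'-(U_t^\flat)'\|_\infty\le\eta$ for all $t$.

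Let $y$ and $y^*$ minimize $U_t^\flat$ and $U_t$, respectively, over $[x,x+B_t]$. Then
$$U_t(y)-U_t(y^*)\le\eta|y-y^*|\le\eta\big(\mathbb E|y-\bar D_t|+\mathbb E|y^*-\bar D_t|\big)\le\eta\big(U_t(y)+U_t(y^*)\big).$$
Thus $U_t(y)\le\frac{1+\eta}{1-\eta}V_t(x)$. By backward induction, the cost of $R^*(D^\flat)$ under $\bar D$, from state $x$ in period $t$, is at most $\big(\frac{1+\eta}{1-\eta}\big)^{T-t+1}V_t(x)$. ∎

## D Proof of Corollary 2.3

After sorting the samples and forming prefix sums, *Bracket* takes $\tilde O(1/\epsilon)$ operations per period. By Theorem 2.1, it suffices to find a $(1+O(\epsilon))$-optimal modified base stock policy for $D^\flat$ and then rescale $\epsilon$. Since some $D_t$ takes two integer values, (3.1) gives $\mathrm{OPT}(D^\flat)\ge1/N$.

Ordering above $Td$ is never useful, so we restrict $x_t$ and $y_t$ to $[-td,Td]$. Let $\eta$ be the largest power of $1/4$ that is at most $\epsilon/T$. Starting from $\tilde V_{T+1}=0$, perform the following steps for $t=T,\dots,1$, with $C_t$ computed under $D_t^\flat$.

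1. Form $\tilde U_t(y)=C_t(y)+\mathbb E\tilde V_{t+1}(y-D_t^\flat)$ on $[-td,Td]$, and let $\tilde R_t$ be a minimizer.
2. Form $\Phi(x)=\tilde U_t(\pi_t(x))$, where $\pi_t$ uses the base stock $\tilde R_t$.
3. Let $\tilde V_t$ be the linear interpolant of $\Phi$ at the nodes specified below.

By induction, these functions are convex, nonnegative and piecewise linear. Their slopes are at most $\kappa T$ in absolute value, and their values are at most $\kappa T(T+1)d$.

Put $s_0=\eta/(2NTd)$. The nodes are the two endpoints, a minimizer of $\Phi$, and the points where $N\Phi+1$ or $|\Phi'|/s_0$ crosses a nonnegative integer power of $1+\sqrt\eta$. There are $\tilde O(\eta^{-1/2})$ nodes.

Consider two consecutive nodes. If $|\Phi'|\le s_0$ between them, the interpolation error is at most $2Tds_0=\eta/N$. Otherwise the slopes between them have one sign and agree within a factor $1+\sqrt\eta$. The error is then at most $\sqrt\eta$ times the oscillation of $\Phi$ between the nodes, which in turn is at most $\sqrt\eta\,(\Phi+1/N)$. In both cases,
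$$\Phi\le\tilde V_t\le(1+\eta)\Phi+\eta/N.$$
Backward induction now gives
$$\mathrm{Cost}(\tilde R;D^\flat)\le\tilde V_1(x_1)\le(1+\eta)^T\big(\mathrm{OPT}(D^\flat)+T\eta/N\big)\le e^{2\epsilon}\,\mathrm{OPT}(D^\flat).$$

Each $\tilde U_t$ has $\tilde O(\epsilon^{-1}\eta^{-1/2})$ breakpoints. All three steps are carried out by sorting and scanning these breakpoints. The total over $T$ periods is $\tilde O((T/\epsilon)^{3/2})$. ∎

## E Proof of Theorem 2.4

Set
$$\ell=\lfloor H/(2^{15}\epsilon)\rfloor\ge1,\qquad M=256\ell\le H/\epsilon,\qquad u_j=M^j.$$
For $1\le j\le H$, *class $j$* consists of the $\ell$ points $4(\ell+i)u_j$, $1\le i\le\ell$. Let $X$ take each point of class $j$ with probability $2^{-j}/\ell$, and let $X=0$ otherwise. This is an empirical distribution of $\ell2^H\le T$ samples.

Let $X'$ stand in for $X$. We may assume that its support is finite. Primes denote quantities computed under $X'$. A point $x$ of class $j$ is *missed* if $X'$ has no atom in $(x-2u_j,x+2u_j)$. These intervals are pairwise disjoint. A class $j\ge9$ is *thin* if at least $\ell/2$ of its points are missed.

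We show that at most $H/4$ classes are thin. Then at least $H-8-H/4\ge H/4$ classes contribute at least $\ell/2$ atoms each. The number of atoms is thus at least $H\ell/8\ge2^{-19}H^2/\epsilon$, as required.

**Step 1: test instances.** Take triples $(r_g,a_g,w_g)$, $g=1,\dots,p$, with $a_g\ge0$, $w_g\ge1$ and $T_0=\sum_g(r_g+2)\le2^H$. Stage $g$ consists of the following periods, in order:

- $r_g$ periods with demand $X$ and capacity 0;
- one period with demand 0, capacity $a_g$ and base stock 0;
- one period with demand 0, capacity $\infty$ and base stock $-w_g$.

If $A_g$ is the total demand in stage $g$, the backlog after that stage is
$$z_g=\min\{(z_{g-1}+A_g-a_g)^+,\,w_g\},\qquad z_0=0.$$

The last $T-T_0$ periods have no demand, and we use two versions of them. In the first, all their capacities are 0, and we put $\omega=\mathbb Ez_p/w_p$. The second is the same, except that period $T_0+1$ has capacity and base stock $w_p$. The inventory then stays at $w_p-z_p$, and we put $\omega=1-\mathbb Ez_p/w_p$.

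In both versions, the cost equals $(T-T_0)w_p\omega$ plus a term in $[0,T_0^2\,\mathbb EX]$. The same holds under $X'$. We have $\mathbb EX\le8\ell M^H$, and the instance with one copy of $X$ and all capacities 0 shows that $\mathbb EX'\le2\mathbb EX$. Also,
$$\frac{4T_0^2\,\mathbb EX}{T-T_0}\le\frac{M^{2H}}T\le\epsilon2^{-H}.$$
Since $X'$ stands in for $X$, it follows that
$$\omega'\le(1+\epsilon)\omega+\epsilon2^{-H},\qquad\omega\le(1+\epsilon)\omega'+\epsilon2^{-H}. \tag{E.1}$$

**Step 2: the tail of $X'$.** For $0\le j\le H$, use the first version with the single triple $(1,8\ell u_j,\ell u_j)$. Since $\mathbb P[X>8\ell u_j]\le2^{-j}$, (E.1) gives $\mathbb P[X'\ge9\ell u_j]\le2^{1-j}$. Hence, for $1\le j\le H$,
$$\mathbb E\min\{X',u_j\}\le9\ell+\sum_{i=1}^{j-1}9\ell u_i\,2^{2-i}+u_j\,2^{2-j}\le5\cdot2^{-j}u_j. \tag{E.2}$$
The same bound holds for $X$.

**Step 3: one thin class.** Fix a thin class $j$, and put $u=u_j$, $\rho=2^{-9}$ and $r=\rho2^j$. Let $A$ and $A'$ be sums of $r$ independent copies of $X$ and $X'$, respectively. Put $Y_s=\min\{X_s',u\}/u$, so that $\sum_s\mathbb EY_s\le5\rho$ by (E.2). Markov's inequality gives $\mathbb P[A'>u]\le5\rho<0.01$, and likewise $\mathbb P[A>u]<0.01$.

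Suppose that $x$ is a missed point of class $j$ and that $x-u<A'<x+2u$. The largest summand is then at most $x-2u$, so the other summands add up to more than $u$. Consequently $\sum_{s'\ne s}Y_{s'}\ge1$ for every $s$, and hence $\sum_s\sum_{s'\ne s}Y_sY_{s'}\ge1$. By independence and Markov's inequality, this has probability at most $25\rho^2$.

There are at least $\ell/2$ missed points, and their intervals are disjoint. So some missed $x$ satisfies $\mathbb P[x-u<A'<x+2u]\le50\rho^2/\ell$.

Under $X$, consider the $r$ disjoint events that one specified summand equals $x$ and the others add up to at most $u$. They show that $\mathbb P[x\le A\le x+u]\ge0.99\rho/\ell$. Therefore
$$\frac{\mathbb P[A\le x+u]}{\mathbb P[A<x]}\ge1+\frac{0.99\rho}\ell,\qquad\frac{\mathbb P[A'<x+2u]}{\mathbb P[A'\le x-u]}\le1+\frac{0.1\rho}\ell. \tag{E.3}$$

**Step 4: all thin classes together.** Let $j_1>\dots>j_p$ be the thin classes, where we may assume $p\ge1$. Let $\xi_g$ be the point found in Step 3 for class $j_g$. Use the second version of the test with $r_g=\rho2^{j_g}$ and $w_g=u_{j_g}$, for which $T_0\le2^H$. Let $\omega_-$ correspond to $a_g=\xi_g-w_g$ for all $g$, and let $\omega_+$ correspond to $a_g=\xi_g+w_g$ for all $g$.

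In both cases $w_{g-1}\ge Mw_g\ge a_g+w_g$, so $z_{g-1}=w_{g-1}$ forces $z_g=w_g$. Hence $z_p=w_p$ if $A_g\ge a_g+w_g$ for some $g$. On the other hand, $z_p=0$ if $A_g\le a_g$ for all $g$. By independence,
$$\prod_g\mathbb P[A_g\le a_g]\le\omega_\pm\le\prod_g\mathbb P[A_g<a_g+w_g], \tag{E.4}$$
and the same holds under $X'$.

In particular, all four numbers $\omega_\pm,\omega'_\pm$ are at least $0.99^p\ge2^{-H}$. So (E.1) gives $\omega_+\le(1+2\epsilon)\omega_+'$ and $\omega'_-\le(1+2\epsilon)\omega_-$. Combining this with (E.3) and (E.4),
$$\Big(1+\frac{0.99\rho}\ell\Big)^p\le\frac{\omega_+}{\omega_-}\le(1+2\epsilon)^2\,\frac{\omega'_+}{\omega'_-}\le(1+8\epsilon)\Big(1+\frac{0.1\rho}\ell\Big)^p.$$
It follows that $(1+\rho/(2\ell))^p\le1+8\epsilon$. Thus $p\le16\epsilon\ell/\rho=2^{13}\epsilon\ell\le H/4$. ∎

## F Proof of Proposition 2.5

Fix an integer $r$ with $15\le r\le T$, and let $c$ exceed $T$ and every atom of $X'$. Period 1 has infinite capacity. Period 2 has demand $c$ and capacity $c$. Periods $3,\dots,r$ have no demand and no capacity. Any later periods have no demand and infinite capacity.

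Leftover stock from period 1 is absorbed in period 2, while a backlog is paid for in each of the periods $1,\dots,r$. Thus, for $y\le c$,
$$U_1(y)=\mathbb E(y-D_1)^++r\,\mathbb E(D_1-y)^+.$$
Under $X'$, the smallest minimizer $y_r$ is the $r/(r+1)$ quantile of $X'$, which is an atom.

Under $X$, we have $U_1(y)=y+(r+1)/y-2$ for $1\le y\le c$, with minimum $2\sqrt{r+1}-2$. For $y<1$ we have $U_1(y)\ge r$, which exceeds twice the minimum. Hence $(1+\epsilon)$-optimality forces $y_r\ge1$ and $y_r+(r+1)/y_r\le2(1+\epsilon)\sqrt{r+1}$. Since $\cosh x\ge1+x^2/2$, this implies
$$\big|\log y_r-\tfrac12\log(r+1)\big|\le\sqrt{2\epsilon}. \tag{F.1}$$

For $\sqrt T\le r\le T$, the numbers $\frac12\log(r+1)$ span an interval of length $\Omega(\log T)$ in steps of at most $\epsilon$. By (F.1), $X'$ has $\Omega(\epsilon^{-1/2}\log T)$ atoms.

Finally, suppose that $X'$ is uniform on a multiset of $n\le T$ points. Then $y_r$ is its largest atom for every $r\ge n$. Applying (F.1) with $r=\max\{n,15\}$ and with $r=T$ gives
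$$\frac{T+1}{\max\{n,15\}+1}\le e^{4\sqrt{2\epsilon}}<2.$$
Since $T\ge10^4$, we conclude that $n=\Omega(T)$. ∎
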